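# Identifiability and Optimal Parameter Rates for Mixtures of Geodesic Factor Analyzers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when, and how fast, the parameters of a mixture of geodesic factor analyzers (MGFA) can be recovered. On spheres, real projective spaces, planar shape spaces and hyperbolic spaces, we prove that MGFA is identifiable at every parameter, for any number of components and any latent dimensions below the dimension of the manifold. We then find the optimal rate at each parameter. With the correct number of components the rate is $n^{-1/2}$, except at an explicit hyperbolic resonance, where it is $n^{-1/4}$. With too many components, curvature removes the slow rates of Euclidean Gaussian mixtures: the rate is $n^{-1/4}$ unless some true component has exactly one factor. For mixtures of Riemannian Gaussians we treat all symmetric spaces, and show that Euclidean space is the only one on which over-fitting leads to slower rates.

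**Keywords:** manifold-valued data; mixture models; geodesic factor analysis; identifiability; Wasserstein rates

## 1 Introduction

Directions, shapes and network embeddings take values in curved spaces, and the populations that generate them often contain several subgroups. Chen et al. (2026) proposed MGFA for such data, building on probabilistic principal geodesic analysis (Zhang and Fletcher, 2013). Each component draws a latent point $\mathrm{Exp}_\alpha(Vz)$ with $z\sim N(0,I_q)$ and perturbs it by Riemannian Gaussian noise of scale $\sigma$. They proved that the maximum likelihood estimator (MLE) of the density converges at rate $n^{-1/2}\log n$. Applications, however, interpret the fitted locations and loadings. The first two problems they left open are whether these parameters are identifiable and estimable at the same rate, and how to select the numbers of clusters and factors.

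Euclidean arguments do not transfer, because they use the fact that a factor analyzer is itself Gaussian. On a curved space, Riemannian Gaussians do not form a convolution semigroup. The latent law may also wrap around the manifold infinitely often, and in shape space its support need not be totally geodesic.

Our contributions are fourfold. First, we prove identifiability on all three families of manifolds for which MGFA has been implemented, and on real projective spaces. No genericity or separation assumption is needed, and consistent model selection follows. Earlier results cover Euclidean Gaussian mixtures (Teicher, 1963; Yakowitz and Spragins, 1968), directional exponential families (Kent, 1983) and wrapped laws on the circle (Holzmann et al., 2004). Chakraborty and Nguyen (2026) identify noisy mixtures on affine subspaces by removing noise levels one at a time through characteristic functions. On compact spaces we read the noise levels from the singularity of the kernel at the cut locus. The same singularity slows down denoising in Jaffe et al. (2026).

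Second, we show that root-$n$ parameter estimation holds except in one situation. It fails exactly when two one-factor components in hyperbolic space share a geodesic, a noise scale and a latent variance $\tau^2$, and their centers are at distance $2\tau^2$. Root-$n$ rates were previously obtained for a single radial distribution (Chen, 2024).

Third, we determine the rates under over-fitting. Strongly identifiable families have the pointwise rate $n^{-1/4}$ (Chen, 1995; Nguyen, 2013; Ho and Nguyen, 2016b). Euclidean location-scale Gaussians are slower because they satisfy the heat equation (Ho and Nguyen, 2016a). With $J-1$ superfluous components their rate is $n^{-1/(4J)}$; see Nguyen et al. (2026), who credit the exponent to Zhang and Zhang. We show that on our spaces this obstruction survives only in components with exactly one factor.

Finally, we treat mixtures of Riemannian Gaussians (Said et al., 2017) on every symmetric space, including positive definite matrices, Grassmannians and tori. The over-fitted rate is $n^{-1/4}$ on all of them except $\mathbb R^m$.

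## 2 Preliminaries

### 2.1 Model spaces

A *model space* $\mathcal M$ is one of the following manifolds of real dimension $m\ge2$: the sphere $\mathbb S^m$ or $\mathbb{RP}^m$ with curvature $1$; the shape space $\mathbb{CP}^{m/2}$ with $d([x],[y])=\arccos|x^*y|$; or $\mathbb H^m$ with curvature $-1$.

A compact model space has diameter $L\in\{\pi,\pi/2\}$, and its geodesics are closed with length $T=2L$. For a unit tangent vector $u$, the point $\mathrm{Exp}_\alpha(ru)$ is represented by $\alpha\cos r+u\sin r$. If $0<r<L$, its preimages under $\mathrm{Exp}_\alpha$ are the regular points $(r+nT)u$, $n\in\mathbb Z$. On $\mathbb H^m$ we use the hyperboloid model, and only $n=0$ occurs.

For $a\in T_\alpha\mathcal M$, let $X_a$ be the Killing field with $X_a(\alpha)=a$ and $\nabla X_a(\alpha)=0$, and let $e^{X_a}$ be its time-one flow. The Jacobi equation gives, in polar coordinates at $\alpha$,
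$$X_a=\langle a,u\rangle\partial_r+(\mathcal Ka)\cdot\nabla_u,\qquad \mathcal Ka=\cot r\,(a-\langle a,u\rangle u)-\tan r\,\langle a,iu\rangle iu. \tag{2.1}$$
The last term appears only on shape space. On $\mathbb H^m$, $\coth$ replaces $\cot$.

For a measure or distribution $\nu$ and a radial kernel $h$, write $(\nu*h)(x)=\int h(d(x,y))\,\nu(dy)$.

### 2.2 Distances

Let $d_1$ and $d_h$ be the $L^1$ and Hellinger distances. Fix test functions $\varphi_j$ with $|\varphi_j|\le1$ whose span is dense in $C_c^\infty(\mathcal M)$, and put
$$\|\nu\|^2=\sum_{j\ge1}2^{-j}\Big(\int\varphi_j\,d\nu\Big)^2.$$
For densities, $\|f-f'\|\le d_1(f,f')\le2d_h(f,f')$.

## 3 Mixtures of geodesic factor analyzers

### 3.1 Model

Put $\beta=\sigma^{-2}$ and $g_\beta(r)=e^{-\beta r^2/2}$, and let $\chi_\beta=g_\beta/Z(\beta)$ be the normalized kernel. The loadings matter only through $\Sigma=VV^\top$. A component therefore has parameter $\theta=(\alpha,\Sigma,\beta)$ and density
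$$f_\theta=\mu_\theta*\chi_\beta,\qquad \mu_\theta=(\mathrm{Exp}_\alpha)_*N(0,\Sigma).$$
Its *rank* $p$ is the rank of $\Sigma$. We write $E$ for the range of $\Sigma$, $Q(\xi)=\langle\xi,\Sigma^{-1}\xi\rangle$ for $\xi\in E$, and $N_\theta=\mathrm{Exp}_\alpha(E)$.

Fix $q<m$. As in Chen et al. (2026), the compact set $\Theta$ consists of the parameters with $\alpha$ in a closed ball, $p\le q$, $\operatorname{tr}\Sigma\le A^2$ and $\sigma\in[\sigma_{\min},\sigma_{\max}]$. Let $\mathcal G_K$ be the set of probability measures $G=\sum\omega_k\delta_{\theta_k}$ on $\Theta$ with at most $K$ atoms, and put $f_G=\sum\omega_kf_{\theta_k}$. We call $G$ *interior* if its locations and scales lie in the interiors of their ranges. Wasserstein distances $W_\rho$ refer to any Riemannian metric on the manifold of triples $(\alpha,\Sigma,\beta)$ with $\Sigma$ symmetric.

**Definition 3.1.** Two components form a *resonant pair* if $\mathcal M=\mathbb H^m$, both have rank one, and
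$$N_{\theta_1}=N_{\theta_2},\qquad\sigma_1=\sigma_2,\qquad\operatorname{tr}\Sigma_1=\operatorname{tr}\Sigma_2=\tfrac12d(\alpha_1,\alpha_2).$$

### 3.2 Estimators

Let $P_n$ be the empirical measure of $n$ independent draws from $f_{G^*}$, where $G^*\in\mathcal G_K$. Chen et al. (2026, Section 4) show that the MLE $\hat G$ satisfies $d_h(f_{\hat G},f_{G^*})\le Cn^{-1/2}\log n$ with probability tending to one. Their entropy argument also applies to any subclass containing $G^*$.

We also use a minimizer $\tilde G$ of $\|f_G-P_n\|$. Since $\mathbb E\|P_n-f_{G^*}\|^2\le1/n$, it satisfies $\|f_{\tilde G}-f_{G^*}\|=O_P(n^{-1/2})$.

## 4 Theory

### 4.1 Identifiability and rates

**Theorem 4.1.** *On a model space, the densities $f_\theta$ of rank less than $m$ are linearly independent. Hence $f_G$ determines the number of components, their weights, locations, scales and ranks, and their loadings up to orthogonal transformations of the factors.*

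Suppose that $G^*$ has exactly $K^*\le K$ atoms, and put $J=K-K^*+1$. The true ranks may differ from each other and may be less than $q$. Define $\rho$ as follows.

| Case | $\rho$ | Rate $n^{-1/(2\rho)}$ |
|---|---|---|
| $K=K^*$, no resonant pair | $1$ | $n^{-1/2}$ |
| $K=K^*$, some resonant pair | $2$ | $n^{-1/4}$ |
| $K>K^*$, no true component of rank one | $2$ | $n^{-1/4}$ |
| $K>K^*$, some true component of rank one | $2J$ | $n^{-1/(4J)}$ |

In the last case only, we follow Ho and Nguyen (2016a) and restrict $\mathcal G_K$ to weights at least $\omega_{\min}$, a sufficiently small positive constant.

**Theorem 4.2.** *Let $\mathcal M$ be a model space.*

*(i) There is $c>0$, depending on $G^*$ and $\mathcal G_K$, such that*
$$\|f_G-f_{G^*}\|\ge c\,W_\rho^\rho(G,G^*)\qquad\text{for all }G\in\mathcal G_K. \tag{4.1}$$
*Consequently $W_\rho(\tilde G,G^*)=O_P(n^{-1/(2\rho)})$ and $W_\rho(\hat G,G^*)=O_P\big((n^{-1/2}\log n)^{1/\rho}\big)$.*

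*(ii) If $G^*$ is interior, there are $c>0$ and $G_n\to G^*$ in $\mathcal G_K$ with the following property. For large $n$, every estimator has $W_1$ error at least $cn^{-1/(2\rho)}$ with probability at least $1/4$ under $G^*$ or under $G_n$.*

The third row of the table has no Euclidean counterpart when factors are present. In $\mathbb R^m$, the construction for the fourth row applies to every component of positive rank.

*Proof sketch.* Both theorems follow from Proposition S.1, which excludes linear relations among the component densities and their derivatives. Its proof has three steps. We first separate the noise scales and remove the noise, using the cut locus on compact spaces and tail behavior on $\mathbb H^m$. We then separate the latent laws by analytic continuation. Finally, we examine one component at its conjugate points, which are imaginary on $\mathbb H^m$. A heat-type equation would produce a positive harmonic function on $\mathbb R^p\setminus\{0\}$ that is homogeneous of degree $1-p$. This is possible only for $p=1$. Complete proofs are in the Appendix. ∎

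**Corollary 4.3.** *Among all $G\in\bigcup_K\mathcal G_K$ with $\|f_G-P_n\|\le n^{-1/2}\log n$, choose one with the fewest atoms and, subject to that, the smallest sum of ranks. This estimator is consistent. With probability tending to one, it has the correct number of components and the correct rank in each.*

### 4.2 Riemannian Gaussian mixtures on symmetric spaces

**Theorem 4.4.** *Let $\mathcal M$ be any connected Riemannian symmetric space, and let $q=0$. If $\mathcal M$ is not isometric to $\mathbb R^m$, then Riemannian Gaussian densities are linearly independent, and Theorem 4.2 holds with $\rho=1$ for $K=K^*$ and $\rho=2$ for every $K>K^*$. On $\mathbb R^m$, inequality (4.1) with $\rho=2$ fails at every interior $G^*$ once $K\ge K^*+2^m-1$.*

## 5 Discussion

These results settle identifiability and pointwise parameter rates for MGFA on spheres, shape spaces and hyperbolic spaces. They also show that one-factor components are the most sensitive to superfluous clusters. Several questions remain open.

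- **Other homogeneous spaces:** For $q\ge1$ our proofs cover only the model spaces. For $q=0$ they do not cover non-symmetric spaces such as Stiefel manifolds.
- **Uniform rates:** Our constants depend on $G^*$. Rates that are uniform over colliding components can be slower (Heinrich and Kahn, 2018).
- **Boundary cases:** We have not treated $q=m$, or vanishing weights in the last case of Theorem 4.2.

# Appendix

## S.1 Variations and layers

Fix $\theta=(\alpha,\Sigma,\beta)$ of rank $p$. A *direction* is a triple $v=(a,B,b)$, where $a\in T_\alpha\mathcal M$, $b\in\mathbb R$, and $B:E\to T_\alpha\mathcal M$ is linear with symmetric $E$-block. It is *transversal* if $a\perp E$ and $BE\perp E$.

For $R$ symmetric on $E^\perp$, let $\theta(v,R)$ be the image of $(\alpha,(I+B)\Sigma(I+B)^\top+R)$ under $e^{X_a}$, with precision $\beta+b$. This is a chart near $\theta$. Since $R$ is a Schur complement, the covariance is positive semidefinite exactly when $R\succeq0$.

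For a test function $\varphi$, put $F(\theta')=\int\varphi f_{\theta'}$ and
$$\Gamma(\xi,v)=(\varphi*\chi_{\beta+b})\big(e^{X_a}\mathrm{Exp}_\alpha((I+B)\xi)\big).$$
The function $\varphi*\chi_\beta$ is smooth, because convolution commutes with isometries. Derivatives of $\Gamma$ grow at most exponentially in $\xi$. With $\xi\sim N(0,\Sigma)$, Taylor's formula therefore gives
$$F(\theta(v,R))=\mathbb E\,\Gamma(\xi,v)+\partial_RF+O\big(|R|(|R|+|v|)\big), \tag{S.1}$$
where $\partial_RF=\frac12\mathbb E\operatorname{tr}\big(R\,\nabla^2[(\varphi*\chi_\beta)\circ\mathrm{Exp}_\alpha](\xi)\big)$.

A *variation* at $\theta$ is a distribution of the form
$$\varphi\mapsto\mathbb E\Big[c\,\Gamma+\partial_{v_0}\Gamma+\sum_{i\ge1}\partial_{v_i}^2\Gamma\Big](\xi,0)+\partial_RF,\qquad R\succeq0, \tag{S.2}$$
with finitely many directions $v_i$. If $p\ne1$, the coefficients $c$ and $v_0$ are constant. If $p=1$, all directions must be transversal, but $c$ and $v_0$ may be polynomials in $\xi$.

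**Proposition S.1.** *On a model space, suppose that variations at finitely many distinct parameters of rank less than $m$ sum to zero. Then each has $c=0$, $R=0$ and $v_i=0$ for $i\ge1$. If the parameters contain no resonant pair, each also has $v_0=0$.*

Theorem 4.1 is the case in which only constants $c$ occur.

Let $N$ be a submanifold of positive codimension. A *layer* on $N$ of order at most $d$ is a distribution
$$\varphi\mapsto\sum_{j\le d}\int_N\big\langle A_j(y),\partial_\zeta^j\varphi(\mathrm{Exp}_y\zeta)|_{\zeta=0}\big\rangle\,dy,$$
where $\zeta$ is normal to $N$ and the $A_j$ are smooth symmetric normal tensors. The $A_j$ are unique. The highest nonzero one, viewed as a polynomial in a normal vector $\mathbf n$, is the *symbol*.

The Laplacian raises the order by two and multiplies the symbol by $|\mathbf n|^2$. Hence a layer of order at most two has a unique decomposition
$$u=\Delta u'+u'', \tag{S.3}$$
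in which $u'$ has order zero and the second-order coefficient of $u''$ is trace-free.

## S.2 Removing the noise

**Lemma S.2.** *Suppose that $\sum_\beta\sum_{j=0}^2u_{\beta j}*\partial_\beta^j\chi_\beta=0$, with finitely many values of $\beta$.*

*(i) Let $\mathcal M$ be a compact model space. If on an open set $U$ each distribution $u_{\beta j}$ is a layer on $N$ of order at most $2-j$, then all $u_{\beta j}$ vanish on $U$.*

*(ii) Let $\mathcal M=\mathbb H^m$ and $u_{\beta j}=\sum_Nu^N_{\beta j}$, a finite sum over distinct complete totally geodesic proper submanifolds. Suppose that $u^N_{\beta j}$ is a layer of order at most $2-j$ with analytic coefficients, all of whose derivatives have Gaussian decay. Then every $u^N_{\beta j}$ is zero.*

A triangular change of the $u_{\beta j}$, which preserves the hypotheses, lets us replace $\partial_\beta^j\chi_\beta$ by $r^{2j}g_\beta$. We do so in both proofs.

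### S.2.1 Compact spaces

**Step 1: expansion at the cut locus.** Write the relation as $\sum_hu_h*h=0$, where $h$ runs over the kernels $r^{2j}g_\beta$. Put $t=\cos^2(\pi r/2L)$, and let $m'$ be the codimension of the cut locus. The radial volume density is proportional to $t^{m'/2-1}(1-t)^{m/2-1}dt$. After multiplying $\Delta$ by $(L/\pi)^2$,
$$\Delta t^\nu=\nu(\nu+m'/2-1)t^{\nu-1}-\Lambda(\nu)t^\nu,\qquad\Lambda(\nu)=\nu\big(\nu+\tfrac{m+m'}2-1\big).$$
The eigenvalues of $-\Delta$ are $\Lambda(\ell)$ for $\ell=0,1,\dots$, and radial convolutions act by scalars on the eigenspaces.

Put $\Lambda_j=\Lambda(j+\frac12)$ and $D_j=\Delta+\Lambda_j$. Each $D_j$ is invertible. Choose multiples $e_j$ of $t^{j+1/2}$ with $e_0=t^{1/2}$ and $D_je_j=e_{j-1}$ for $j\ge1$. By Rodrigues' formula for Jacobi polynomials, the $\ell$th multiplier of $e_0$ is a fixed nonzero constant times
$$\frac{\frac12(\frac12-1)\cdots(\frac12-\ell+1)}{\Gamma(\ell+(m+m'+1)/2)}.$$
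It never vanishes and has exact order $\ell^{-\gamma}$, where $\gamma=1+(m+m')/2$. So convolution with $e_0$ is an isomorphism of Sobolev spaces $H^s\to H^{s+\gamma}$.

Near $t=0$, each $h$ is a power series in $\sqrt t$. Hence there are numbers $c_j(h)$ such that $h-\sum_{j\le M}c_j(h)e_j\in C^{2M+2}(\mathcal M)$ for every $M$. Put $\nu_j=\sum_hc_j(h)u_h$, and choose $s$ with all $u_h\in H^{-s}$. Inverting the convolution with $e_0$ gives
$$\sum_{j\le M}(D_1\cdots D_j)^{-1}\nu_j\in H^{2M+2-s-\gamma}. \tag{S.4}$$

**Step 2: bounded order.** Define $w_{-1}=0$ and $w_j=D_jw_{j-1}+\nu_j$. Applying $D_1\cdots D_j$ to (S.4) with $M$ large shows that $w_j\in H^{-s}$ for every $j$.

On $U$, each $w_j$ is a layer. If one had order $d\ge1$, then $w_{j+i}$ would have order $d+2i$ for all $i$, since the $\nu_j$ have order at most two. For large $i$ this contradicts $w_{j+i}\in H^{-s}$. So all $w_j$ have order zero on $U$.

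Uniqueness in (S.3) now gives $w_{j-1}=-\nu_j'$ and $w_j=\Lambda_jw_{j-1}+\nu_j''$. Therefore, on $U$,
$$\nu_0'=0,\qquad\nu_j''+\nu_{j+1}'-\Lambda_j\nu_j'=0\quad(j\ge0). \tag{S.5}$$

**Step 3: separation of scales.** For $\varphi\in C_c^\infty(U)$, consider on $0<r<L$ the function
$$S(r)=\sum_h\big\{u_h''(\varphi)\,h+u_h'(\varphi)\,\Delta h\big\}=\sum_\beta\big\{P_\beta(r^2)+\kappa_\beta\,r\mathcal A(r)\big\}g_\beta(r).$$
Here $P_\beta$ is a polynomial, $\kappa_\beta$ is a nonzero multiple of $u_{\beta0}'(\varphi)$, and $\mathcal A(r)=(m-1)\cot r$, minus $\tan r$ on shape space.

Equations (S.5) say that all half-integer powers of $t$ cancel in $S$. Thus the meromorphic function $S$ is even about $L$ as well as about $0$, so it is $T$-periodic. It tends to zero along $r+nT$, and hence vanishes. Comparing rates of decay along $r+nT$ shows that each $\beta$-term vanishes.

Since $r\mathcal A(r)$ has poles, $\kappa_\beta=0$. Then $P_\beta=0$, and its coefficients are the $u_{\beta j}''(\varphi)$. This proves (i). ∎

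### S.2.2 Hyperbolic spaces

**Step 1: one group.** Fix $(N,\beta)$ for which the $u_j=u^N_{\beta j}$ are not all zero. Put $p=\dim N$ and $g=g_\beta$. Since $\Delta g=(\beta^2r^2-\beta-\beta(m-1)r\coth r)g$, this group contributes
$$S=\lambda_0*g+\lambda_1*(r\coth r\,g)+\lambda_2*(r^2g)+\lambda_4*(r^4g),$$
where
$$\lambda_0=u_0''-\beta u_0',\quad\lambda_1=-\beta(m-1)u_0',\quad\lambda_2=u_1+\beta^2u_0',\quad\lambda_4=u_2.$$
These layers are not all zero. If $\lambda_j\ne0$ has order $d_j$, its symbol $A^{(j)}$ is a harmonic homogeneous polynomial of degree $d_j$.

Let $x=\mathrm{Exp}_o(s\mathbf n)$, with $o\in N$ and $\mathbf n$ a unit normal. We claim that, for $(o,\mathbf n)$ outside a nowhere dense set,
$$S(x)\sim Cs^\kappa g(s)\quad\text{as }s\to\infty,\text{ for some }C\ne0\text{ and }\kappa\in\mathbb R. \tag{S.6}$$

For $y\in N$ and a normal vector $\zeta$,
$$\cosh d(x,\mathrm{Exp}_y\zeta)=\cosh s\cosh|\zeta|\cosh d(o,y)-\sinh s\,\frac{\sinh|\zeta|}{|\zeta|}\langle\mathbf n,\zeta\rangle.$$
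At $\zeta=0$, the distance is $r=s+\log\cosh d(o,y)+O(e^{-2s})$. Its normal gradient is $-\mathbf n\sinh s/\sinh r$, and its Hessian is bounded. With $D=\max(j+d_j)$, Laplace's method gives
$$S(x)=\Big(\frac{2\pi}{\beta s}\Big)^{p/2}s^Dg(s)\Big\{\sum_{j+d_j=D}\beta^{d_j}A^{(j)}(o,\mathbf n)+o(1)\Big\}.$$
The summands are spherical harmonics of different degrees, so the sum is a nonzero analytic function on the unit normal bundle. This proves (S.6), unless $N$ is a hypersurface and the sum vanishes identically on one side.

For a hypersurface, $d_0\le1$, so the sum can have two terms only when $D=1$. In the remaining case, therefore, $\lambda_2=\lambda_4=0$ and $\lambda_1$ has density $-\beta w$ with $w\ne0$. Moreover, $\lambda_0$ has coefficients $A_0,A_1$ with $A_1(\mathbf n)=w$ on that side. Thus
$$S(x)=\int_N\Big\{\beta r\,\frac{\sinh s-\cosh r}{\sinh r}\,w(y)+A_0(y)\Big\}g(r)\,dy.$$
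The fraction equals $\operatorname{sech}d(o,y)-1+O(e^{-2s})$. The first coefficient in the Laplace expansion is $A_0-pw/2$. If it vanishes identically, the coefficient of $(\beta s)^{-1}$ is
$$\Big(\frac p4-\frac{p+2}4\Big)\Delta_Nw+c\,w=-\tfrac12\Delta_Nw+c\,w$$
for a constant $c$. This analytic function is nonzero, because the Laplacian of $\mathbb R$ or $\mathbb H^p$ has no $L^2$ eigenfunction. So (S.6) holds in all cases.

**Step 2: comparison of groups.** Let $\Pi_N$ be the projection onto the Lorentz-orthogonal complement of the span of $N$. Then $\sinh d(x,N)=|\Pi_Nx|$. On the sphere at infinity, the analytic functions $z\mapsto|\Pi_Nz|^2$ are distinct for distinct $N$. Indeed, their zero sets determine $N$ when $\dim N>0$, and for $N=\{\alpha\}$ the function is $\langle\alpha,z\rangle^2$.

Choose an ideal point $z$ at which these functions are nonzero and distinct, and such that (S.6) holds for every nonzero group along its normal ray to $z$. Among the nonzero groups with smallest $\beta$, take the one minimizing $|\Pi_Nz|$.

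Any group $(N',\beta')$ is bounded by a polynomial in $d(x,N')$ times $g_{\beta'}(d(x,N'))$. Along the chosen normal ray, all other groups are therefore exponentially smaller than (S.6). The total cannot vanish, which proves (ii). ∎

## S.3 Independence of wrapped Gaussians

Let $(\alpha_k,\Sigma_k)$ be distinct pairs of the same rank $p\ge1$. Let $N$ be a small connected $p$-dimensional submanifold that lies in every $N_k=\mathrm{Exp}_{\alpha_k}(E_k)$ and avoids all $\alpha_k$ and their cut loci. It carries polar coordinates $(r_k,u_k)$, with $u_k$ in the unit sphere $S(E_k)$.

Call $P(r,u)$ *admissible* if it is a polynomial in $r$ whose coefficients are rational in $(u,\cos r,\sin r)$ and $T$-periodic in $r$. On $\mathbb H^m$, the coefficients are instead rational in $(u,e^r)$. For admissible $P_k$, put
$$\Phi_k=P_k\,e^{-r^2Q_k(u)/2},\qquad\Psi_k(r,u)=\sum_{n\ge0}\Phi_k(r+nT,u)+(-1)^{p-1}\sum_{n<0}\Phi_k(r+nT,u).$$
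On $\mathbb H^m$, put $\Psi_k=\Phi_k$. For $P_k=r^{p-1}$, the measure $\Psi_k\,dr_k\,du_k$ is a multiple of the $k$th latent law on $N$.

**Lemma S.3.** *Suppose that $p\ge2$ or that $\mathcal M$ is compact. If $\sum_k\Psi_k\,dr_k\,du_k=0$ on $N$, then every $P_k$ is zero.*

### S.3.1 Hyperbolic spaces

Discard the indices with $P_k=0$, and suppose that some remain. All $N_k$ equal one copy of $\mathbb H^p$, and the relation extends to it by analyticity.

Along a ray $o\cosh t+w\sinh t$, both $e^{r_k-t}$ and $u_k$ are analytic functions of $e^{-t}$ near $0$. Write $r_k-t\to b_k(w)$ and $Q_k(u_k)\to\bar Q_k(w)$. For almost every $w$, the volume density of the $k$th term is asymptotic to
$$Ct^je^{\nu t}\exp\{-\bar Q_k(w)(t^2/2+b_k(w)t)\},\qquad C\ne0,\ j,\nu\in\mathbb Z.$$

Two terms must have the same order. So there are $k\ne l$ and an integer $\nu$ such that $\bar Q_k=\bar Q_l$ and $\bar Q_k(b_k-b_l)=\nu$ on a set of positive measure. By analyticity, this holds on the whole connected sphere $\mathbb S^{p-1}$. The difference $b_k-b_l$ takes both values $\pm d(\alpha_k,\alpha_l)$, so $\alpha_k=\alpha_l$. Then $Q_k=Q_l$, a contradiction.

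### S.3.2 Compact spaces, even rank

We show that $P_1=0$. Take a generic $u\in S(E_1)$ such that $\gamma(t)=\alpha_1\cos t+u\sin t$ lies in $N$ for $t$ in an interval $I\subset(0,L)$.

The only possible base points on $\gamma$ are $\alpha_1$ and $\gamma(L)$. The latter occurs only on the sphere or when $E_1$ is a complex line. Let $\mathcal I_+$ and $\mathcal I_-$ index the components based at these two points. For them, $r_k=t$ or $r_k=L-t$ respectively, $u_k$ is constant along $\gamma$, and $dr_k\,du_k=dt\,du$.

For any other $k$, write $\alpha_k^*\gamma(t)=e(t)c(t)$ with $|e|=1$, $c$ real, and $c=\cos r_k$ on $I$. The left side either never vanishes or stays on one real line in $\mathbb C$. So $e$ and $c$ can be taken analytic and $2\pi$-periodic on $\mathbb R$, and $|c|<1$. Hence
$$r_k=\arccos c,\qquad u_k=(\bar e\gamma-c\alpha_k)/\sqrt{1-c^2}$$
continue to real analytic $2\pi$-periodic functions. The Jacobian of $(t,u)\mapsto(r_k,u_k)$ is rational in $\cos t,\sin t,c$ and $\sqrt{1-c^2}$. Since $Q_k(u_k)>0$ for real $t$, the $k$th term continues to a $2\pi$-periodic meromorphic function near $\mathbb R$.

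It follows that
$$S(t)=\sum_{k\in\mathcal I_+}\Psi_k(t,u)+\sum_{k\in\mathcal I_-}\Psi_k(L-t,u_k)$$
is $2\pi$-periodic. For even $p$, however, $\Psi_k(r,u)-\Psi_k(r+T,u)=2\Phi_k(r,u)$. Thus $0=S(t)-S(t+2\pi)$ is a finite sum of shifted or reflected copies of the $\Phi_k$, with coefficients $\pm2$.

Their Gaussian factors have centers in $T\mathbb Z$ for $\mathcal I_+$ and in $L+T\mathbb Z$ for $\mathcal I_-$. For generic $u$ these factors are all different. Along $t+2\pi\mathbb N$ the prefactors are polynomials, so comparing rates of decay shows that each term vanishes. Hence $P_1(\cdot,u)=0$ for generic $u$, and $P_1=0$.

### S.3.3 Compact spaces, odd rank

We use the following fact.

**(F)** *Let $\phi_k(t)=P_k(t)e^{-Q_k(t-t_k)^2/2}$, where $P_k$ is a polynomial in $t$ and $e^{\pm it}$ and the pairs $(Q_k,t_k\bmod2\pi)$ are distinct. If $\sum_k\hat\phi_k(n)=0$ for all large integers $n$, then every $P_k$ is zero.*

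Indeed,
$$\hat\phi_k(n)=Q_k^{-1/2}e^{-int_k}\sum_\nu R_{k\nu}(n,1/Q_k)\,e^{-(n-\nu)^2/(2Q_k)}, \tag{S.7}$$
a finite sum with polynomials $R_{k\nu}$. The ratio of two different Gaussian factors tends to $0$ or $\infty$ at least exponentially. So the coefficient of the largest factor present tends to zero. That coefficient is an exponential polynomial in $n$ with distinct unimodular bases, and must therefore be trivial. This proves (F).

For $p=1$, all components lie on one closed geodesic. After clearing denominators and rescaling $t$, the lemma is (F). Now let $p\ge3$ be odd.

**Step 1: reduction to a sphere.** Put $W_k=\mathbb R\alpha_k\oplus E_k$. We claim that the representatives $\alpha_k$ can be chosen so that all $W_k$ agree. This is clear except on shape space.

There, put $z(y)=\alpha_k^*y$. The polynomial condition $\overline{z(y)}\,y\in W_k$ holds on an open subset of $W_1$, hence on all of it. This gives $N_1\subset N_k$, and $N_1=N_k$ by symmetry. If $z(W_1)$ is a real line, rotating $\alpha_k$ gives $W_1=W_k$.

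Otherwise $U_0=\ker z|_{W_1}$ has dimension $p-1$, and polarization gives $\mathbb CU_0\subset E_k$. Since $p$ is odd, $U_0$ is a complex subspace. Hence $E_1=U_0\oplus\mathbb Re$, with $\alpha_1,e,U_0$ Hermitian-orthogonal. Now $[\alpha_k]\in N_1$ and $\alpha_k\perp U_0$, so $\alpha_k$ is a complex multiple of a real combination of $\alpha_1$ and $e$. Then $z(W_1)$ is a real line, a contradiction. This proves the claim.

In the projective cases, splitting the sum over $n$ by parity writes $\Psi_k$ as two spherical terms, based at $\alpha_k$ and $-\alpha_k$. We may therefore work on $\mathbb S^p$, with $T=2\pi$.

Pass to volume densities, and multiply the relation by a nonzero polynomial in $y\in\mathbb S^p$ that clears all denominators. Such a polynomial exists: for a denominator $D$ and large $j$,
$$D(u,\cos r,\sin r)\,D(-u,\cos r,-\sin r)\sin^{2j}r$$
is a polynomial in $y$. We may thus assume that each $P_k$ is a polynomial in $(r,u,\cos r,\sin r)$ and that $\sum_k\Psi_k=0$.

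Let $f^\alpha$ be the sum of the terms based at $\pm\alpha$. It is analytic away from $\pm\alpha$. By the relation, it extends analytically to those two points as well. For $0<t<\pi$,
$$f^\alpha(\alpha\cos t+u\sin t)=\sum_{n\in\mathbb Z}\Phi(t+2\pi n,u), \tag{S.8}$$
where $\Phi(t,u)=\sum_{\alpha_k=\alpha}\Phi_k(t,u)+\sum_{\alpha_k=-\alpha}\Phi_k(\pi-t,u)$.

**Step 2: anisotropic terms vanish.** Let $u(\vartheta)$ be a great circle in $S(\alpha^\perp)$. Let $f_j(t)$ be the $j$th Fourier coefficient in $\vartheta$ of the right side of (S.8). It is entire, and $|f_j(t)|\le Ce^{C|t|^2}$ uniformly in $j$. It vanishes to order $|j|$ at $0$, because $f^\alpha$ is analytic at $\alpha$. The Schwarz lemma on the disc of radius $\sqrt{|j|}$ gives, for large $|j|$,
$$\sup_{|t|\le\pi}|f_j(t)|\le C^{|j|}|j|^{-|j|/2}.$$
Hence $\hat\Phi(n,u(\vartheta))$ is an entire function of $\vartheta$ for each integer $n$.

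Suppose that $P_k\ne0$ and that $Q_k$ is not constant on $S(\alpha^\perp)$. On a generic great circle, $Q_k(u(\vartheta))=c_0+c_1\cos(2\vartheta-\vartheta_0)$ with $c_0>c_1>0$. Any function of this form has complex zeros, and they are simple.

Continue (S.7) around one such zero. The terms whose $Q_l$ vanishes there change sign, and the others are unchanged. Since the total is entire, the former terms sum to zero for every $n$. By (F), $P_k(\cdot,u)=0$ for generic $u$, a contradiction. So all remaining $Q_k$ are constant on unit vectors.

**Step 3: isotropic terms vanish.** Each $f^\alpha$ is now a polynomial in $u$, of degree at most some $d$, with coefficients depending on $r$. Let $z\in\mathbb C^{p+1}$ satisfy $z\cdot z=0$. Write $z=z_0\alpha+z'$ with $z'\cdot\alpha=0$, so that $z'\cdot z'=-z_0^2$.

For a spherical harmonic $H_j$ of degree $j$, the Funk–Hecke formula shows that $\int H_j(u)(z_0\cos r+u\cdot z'\sin r)^\ell du$ is a multiple of $H_j(z')z_0^{\ell-j}$. Integrating the relation against $(y\cdot z)^\ell$, with $\ell\ge d$, therefore gives
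$$\sum_\alpha(\alpha\cdot z)^{\ell-d}R_{\alpha\ell}(z)=0$$
on the null cone. There is one term for each axis, and the $R_{\alpha\ell}$ are homogeneous polynomials of degree $d$.

For each $\alpha$, choose a unit vector $u\perp\alpha$ such that $\mathrm{span}(\alpha,u)$ contains no other axis. On a small neighborhood $\Omega_\alpha$ of $\alpha+iu$ in the cone, $|\alpha'\cdot z|\le(1-\delta)|\alpha\cdot z|$ for all other axes $\alpha'$ and some $\delta>0$.

The cone is irreducible, so the supremum norms over the sets $\Omega_\alpha$ are equivalent on polynomial functions of degree $d$. Hence
$$\max_\alpha|R_{\alpha\ell}|\le C(1-\delta)^{\ell-d}\max_\alpha|R_{\alpha\ell}|,$$
and all $R_{\alpha\ell}$ vanish on the cone for large $\ell$.

The functions $(y\cdot z)^\ell$ span the spherical harmonics of degree $\ell$. So each $f^\alpha$ is a polynomial, and (S.8) gives $\hat\Phi(n,u)=0$ for large $n$. Fact (F) completes the proof of Lemma S.3. ∎

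## S.4 Proof of Proposition S.1

**Step 1: localization.** Discard the variations whose coefficients all vanish. The sum of the others has the form in Lemma S.2, where $u_{\beta j}$ collects the terms with $j$ derivatives in the precision.

If $\mathcal M$ is compact, let $p$ be the largest remaining rank. The sets $N_k$ are closed and semialgebraic. Near a generic point of one of dimension $p$, their union is a submanifold $N$, and each $N_k$ either contains $N$ or misses the neighborhood. If $p\ge1$, we may also assume that $N$ avoids the base points and cut loci of the components containing it. There, $u_{\beta j}$ is a layer of order at most $2-j$.

If $\mathcal M=\mathbb H^m$, let $N$ be any of the $N_k$, and let $p=\dim N$. The hypotheses of Lemma S.2(ii) hold because the exponential map is an analytic diffeomorphism with derivatives of exponential growth.

In either case, fix $\beta$ and let $\mathcal I$ index the components of precision $\beta$ and rank $p$ whose support contains $N$. By Lemma S.2, their total contribution to each $u_{\beta j}$ vanishes on $N$. We show that all their coefficients vanish, except possibly $v_0$ when there is a resonant pair. This proves the proposition, directly on $\mathbb H^m$ and by contradiction on compact spaces.

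**Step 2: positivity.** The layer $u_{\beta2}$ is a sum of latent laws with coefficients $\sum_{i\ge1}b_i^2$. So $b_i=0$ for $i\ge1$.

A direction $v$ moves the latent point with velocity
$$Y_v=(\langle a,u\rangle+r\langle Bu,u\rangle)\partial_r+(\mathcal Ka+Bu-\langle Bu,u\rangle u)\cdot\nabla_u,$$
or $Y_v=a$ if $p=0$. Evaluated at a normal vector $\mathbf n$, the second-order coefficient of $u_{\beta0}$ is a positively weighted sum, over components and preimages $\xi$, of
$$\sum_{i\ge1}\langle Y_{v_i},\mathbf n\rangle^2+\tfrac12\big\langle R\,(d_\xi\mathrm{Exp}_\alpha)^\top\mathbf n,(d_\xi\mathrm{Exp}_\alpha)^\top\mathbf n\big\rangle.$$
The vectors $(d_\xi\mathrm{Exp}_\alpha)^\top\mathbf n$ fill $E^\perp$. Hence $R=0$, and each $Y_{v_i}$ with $i\ge1$ is tangent to $N$.

For $p\ge1$, tangency means that $\mathcal Ka+Bu\in E$. Since $1,\cot r,\tan r$ are linearly independent, as are $1,\coth r$, formula (2.1) gives
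$$a\in E,\qquad BE\subset E,\qquad X_a\text{ is tangent to }N. \tag{S.9}$$

**Step 3: ranks zero and one.** If $p=0$, Step 2 gives $v_i=0$ for $i\ge1$. The set $\mathcal I$ has at most one element, and $u_{\beta0}=u_{\beta1}=0$ gives $c=0$ and $v_0=0$.

If $p=1$, transversality and (S.9) give $v_i=0$ for $i\ge1$. The fields $Y_{v_0}$ are normal to $N$. So the zeroth-order coefficient of $u_{\beta0}$ involves only the polynomials $c$, while $u_{\beta1}$ involves only the polynomials $b_0$. These polynomials vanish. On compact spaces this follows from Lemma S.3. On $\mathbb H^m$ it follows from the independence of distinct normal densities over polynomials.

It remains to use the first-order coefficient of $u_{\beta0}$. On a compact space, pair it with $dP$, where $P$ is a real polynomial that vanishes on $N$. Here polynomials are in $y$ on spheres and in $yy^*$ on projective spaces. Such differentials span the conormal space at generic points of $N$, and $dP(Y_{v_0})$ is admissible. By Lemma S.3, each $Y_{v_0}$ is tangent to $N$, hence zero. Thus $\mathcal Ka_0(r)+B_0(r)u=0$, and the polynomials $a_0$ and $B_0$ vanish.

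On $\mathbb H^m$, parametrize $N$ by arclength $t$, and let $\phi_k$ be the $k$th latent density, that of $N(t_k,\tau_k^2)$. The first-order coefficient is
$$\sum_{k\in\mathcal I}\phi_k(t)\{e^tn_k^+(t)+e^{-t}n_k^-(t)\}, \tag{S.10}$$
where the vector polynomials $n_k^\pm$ determine $(a_0,B_0)$. The function $e^{\pm t}\phi_k$ is proportional to the density of $N(t_k\pm\tau_k^2,\tau_k^2)$. Without a resonant pair these laws are all distinct, so every $n_k^\pm$ is zero.

**Step 4: rank at least two.** Lemma S.3 applied to $u_{\beta1}$ gives $b_0=0$. By (S.9), the second derivatives contribute layers of order zero. Pairing the first-order coefficient with $dP$ as in Step 3, now also on the hyperboloid, shows that $v_0$ satisfies (S.9) too.

Apply Lemma S.3 to the zeroth-order coefficient. For each component separately, we obtain
$$\sum_{i\ge1}\big\{\mathcal L_i^2\Phi+2\mathcal L_i(q_i\Phi)+\tilde q_i\Phi\big\}+\mathcal L_0\Phi+(q_0+c)\Phi=0. \tag{S.11}$$
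Here $\Phi=r^{p-1}e^{-r^2Q(u)/2}$, and $\mathcal L_i\Phi=-\operatorname{div}(\Phi X_{a_i})$ with respect to $dr\,du$. The polynomials $q_i$ and $\tilde q_i$ in $\xi=ru$ come from differentiating the Gaussian density once and twice in the direction $B_i$. Their quadratic and quartic parts, respectively, are $\langle\xi,\Sigma^{-1}B_i\xi\rangle$ and its square.

Identity (S.11) is meromorphic in $r$. Put $r=r_0+s$, where $r_0=\pi$ on compact spaces and $r_0=i\pi$ on $\mathbb H^m$. By (2.1),
$$X_a=\langle a,u\rangle\partial_s+s^{-1}(a-\langle a,u\rangle u)\cdot\nabla_u+O(s)\nabla_u.$$
The first two terms form the constant field $a$ in the Euclidean coordinates $x=su$. The coefficient of the double pole in (S.11) therefore gives
$$\sum_{i\ge1}\partial_{a_i}^2\psi=0\ \text{ on }E\setminus\{0\},\qquad\psi(x)=|x|^{1-p}e^{-r_0^2Q(x/|x|)/2}>0.$$

Suppose that the $a_i$ span a nonzero proper subspace of $E$. On a translate of it avoiding $0$, the function $\psi$ is harmonic in suitable linear coordinates, is positive, and tends to zero at infinity. This contradicts the maximum principle.

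Suppose instead that they span $E$. After a linear change of coordinates $\psi$ is harmonic, and so is its spherical average, a positive multiple of $|x|^{1-p}$. But $\Delta|x|^{1-p}=(p-1)|x|^{-p-1}\ne0$. Hence $a_i=0$ for all $i\ge1$.

The simple pole now gives $\partial_{a_0}\psi=0$. This forces $a_0=0$, because $\psi$ is positive and decays along lines avoiding $0$.

What remains of (S.11) is a polynomial identity. Its quartic part is $\sum_{i\ge1}\langle\xi,\Sigma^{-1}B_i\xi\rangle^2=0$. So $\Sigma^{-1}B_i+B_i\Sigma^{-1}=0$, and hence $B_i=0$. The quadratic part gives $B_0=0$, and finally $c=0$. ∎

## S.5 Proofs of Theorem 4.2 and Corollary 4.3

### S.5.1 The inverse bound

Suppose that $\|f_{G_n}-f_{G^*}\|/W_\rho^\rho(G_n,G^*)\to0$. By compactness and Theorem 4.1, $G_n\to G^*$. Pass to a subsequence along which all atoms converge. Call an atom *near* if it tends to a true atom, and *far* otherwise. We suppress the index $n$ on atoms and weights.

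**Step 1: coordinates.** Give each near atom $l$ its coordinates $(v_l,R_l)$ from Section S.1, and put $\pi_l=1$ and $\epsilon_l=0$.

We modify this when the true atom has rank one, with $\Sigma=\tau^2ee^\top$. Keep $R_l$, and describe the remaining rank-one parameter by $(s_l,\delta_l,v_l)$ with $v_l$ transversal. Its latent point is $e^{X_a}\mathrm{Exp}_\alpha(t(I+B)e)$ with $t\sim N(s_l,\tau^2+\delta_l)$. Put $\epsilon_l=|s_l|+|\delta_l|^{1/2}$ and
$$\pi_l(t)=\sum_{i\le2J}\frac{h_i(s_l,\delta_l)}{i!\,\tau^i}\mathrm{He}_i(t/\tau),\qquad\text{where }e^{sx+\delta x^2/2}=\sum_ih_i(s,\delta)\frac{x^i}{i!}.$$
The likelihood ratio of $N(s_l,\tau^2+\delta_l)$ to $N(0,\tau^2)$ equals $\pi_l+O(\epsilon_l^{2J+1})$ in $L^2(N(0,\tau^2))$.

Let $\mathcal V_n$ be the sum over true atoms $k$ of the variations whose only coefficients are
$$c_k=\sum_{l\to k}\omega_l\pi_l-\omega_k^*,\qquad v_{0k}=\sum_{l\to k}\omega_l\pi_lv_l.$$
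These coefficients lie in a fixed finite-dimensional space. So Proposition S.1 gives $\sum_k|c_k|\le C\|\mathcal V_n\|$. Without resonance, it also gives $\sum_k|v_{0k}|\le C\|\mathcal V_n\|$.

**Step 2: moments.** For a true atom of rank one, put $\epsilon=\max_{l\to k}\epsilon_l$. We claim that $|c_k|\ge c\,\epsilon^{2J}$. At most $J$ atoms tend to it, and their weights are bounded below.

If the claim fails, divide $s_l$ by $\epsilon$ and $\delta_l$ by $\epsilon^2$, and pass to a limit. We get positive weights and pairs $(s_l,\delta_l)$, not all zero, with $\sum\omega_lh_i(s_l,\delta_l)=0$ for $1\le i\le2J$. Then
$$\sum_l\omega_l\{N(s_l,2+\delta_l)-N(0,2)\}$$
is nonzero and annihilates all polynomials of degree at most $2J$. Its density must change sign at least $2J+1$ times.

However, a nonzero combination of $J+1$ normal densities changes sign at most $2J$ times. Kalai et al. (2010) prove this for distinct variances, and the general case follows by perturbation. This proves the claim.

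**Step 3: passage to the limit.** Put
$$D_n=\|\mathcal V_n\|+\sum_{\rm near}\omega_l(|v_l|^2+|R_l|)+\sum_{\rm far}\omega_l.$$
Steps 1 and 2 give $D_n\ge cW_\rho^\rho(G_n,G^*)$ in each row of the table. For the first row, use the bound on $v_{0k}$ together with $h_1=s$ and $h_2=s^2+\delta$.

By (S.1) and Step 2, for each test function,
$$\int\varphi\,(f_{G_n}-f_{G^*})=\mathcal V_n(\varphi)+\sum_{\rm near}\omega_l\Big(\tfrac12\mathbb E\,\partial_{v_l}^2\Gamma+\partial_{R_l}F\Big)+\sum_{\rm far}\omega_lF(\lim\theta_l)+o(D_n).$$
Divide by $D_n$ and take a further subsequence. The second-order coefficient matrices have positive semidefinite limits, which are sums of squares. So the limit is a vanishing sum of variations.

By Proposition S.1, the limiting second-order coefficients, matrices $R$ and far weights are zero. It follows that $\mathcal V_n/D_n\to0$ as well. Thus every term in the definition of $D_n$ is $o(D_n)$, a contradiction. This proves (4.1), and the rates follow from Section 3.2.

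### S.5.2 Lower bounds

It suffices to find $G_\epsilon\to G^*$ with $W_1(G_\epsilon,G^*)\ge c\epsilon$ and $d_h(f_{G_\epsilon},f_{G^*})\le C\epsilon^\rho$. Le Cam's two-point inequality, with $\epsilon$ a small multiple of $n^{-1/(2\rho)}$, then gives (ii).

Consider paths $f_\epsilon$ that change the precisions linearly or, on $\mathbb H^m$, move components by flows of Killing fields. Killing fields grow at most exponentially, and $(1+r)^4g_\beta\le Cg_\beta^{0.9}$. Jensen's inequality therefore gives
$$|\partial_\epsilon^jf_\epsilon(x)|\le Ce^{Cd(x,\alpha_1)}f_\epsilon(x)^{0.9},\qquad j=1,2.$$
Since $f_\epsilon$ has Gaussian tails, the first two derivatives of $\sqrt{f_\epsilon}$ are bounded in $L^2$. Thus $d_h=O(\epsilon)$ always, and $d_h=O(\epsilon^2)$ if $\partial_\epsilon f_\epsilon=0$ at $\epsilon=0$.

- *First row.* Replace $\beta_1$ by $\beta_1+\epsilon$.
- *Second row.* Let $t_2=t_1+2\tau^2$ for the resonant pair. Choose Killing fields that restrict on the geodesic to $c_1e^t\mathbf n$ and $-c_2e^{-t}\mathbf n$, with $\mathbf n$ a parallel unit normal. Since $e^t\phi_1$ and $e^{-t}\phi_2$ are proportional, suitable $c_1,c_2>0$ make the first derivative (S.10) vanish. Both centers move with nonzero speed.
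- *Third row.* Split one atom into halves with precisions $\beta_1\pm\epsilon$.
- *Fourth row.* We use Gauss quadrature, as in Wu and Yang (2020). Let $X$ follow the $J$-point Gauss–Hermite law, which matches $2J-1$ standard normal moments. On the geodesic, replace the latent law $N(0,\tau^2)$ by the mixture $\mathbb E\,N(\epsilon X,\tau^2-\epsilon^2)$. Its $\chi^2$ divergence from $N(0,\tau^2)$ is
$$\sum_{i\ge2J}(\epsilon/\tau)^{2i}\frac{(\mathbb E\,\mathrm{He}_i(X))^2}{i!}=O(\epsilon^{4J}).$$
Applying the exponential map and adding noise cannot increase it, so $d_h=O(\epsilon^{2J})$. ∎

### S.5.3 Model selection

With probability tending to one, $G^*$ satisfies the constraint. Consider the measures with fewer than $K^*$ atoms, together with those having $K^*$ atoms and a smaller sum of ranks. They form a compact set that omits $G^*$. By Theorem 4.1 their densities stay a fixed distance from $f_{G^*}$, so they are eventually excluded.

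The selected measure thus has $K^*$ atoms and the correct sum of ranks. It converges to $G^*$ by compactness and Theorem 4.1. Since rank is lower semicontinuous, each rank is correct. ∎

## S.6 Proof of Theorem 4.4

On $\mathbb R^m$, replace $N(\alpha,\sigma^2I)$ by $\mathbb E\,N(\alpha+\epsilon X,(\sigma^2-\epsilon^2)I)$, with $X$ uniform on $\{\pm1\}^m$. The last computation of Section S.5.2, applied to each coordinate, gives $d_h=O(\epsilon^4)$. Since $W_2\ge c\epsilon$, the bound with $\rho=2$ fails.

For the other spaces, it suffices to show that if variations of rank zero with $R=0$ sum to zero, then all their coefficients vanish. Section S.5 then applies unchanged. A triangular change of coefficients lets us replace $\chi_\beta$ by $g_\beta$. Away from the cut loci, the relation becomes
$$\sum_kP_ke^{h_k}=0,\qquad h_k=-\beta_kd^2(\cdot,\alpha_k)/2.$$
With $\xi=\mathrm{Log}_\alpha x$ and $H(\xi)$ the Hessian of $d^2(x,\cdot)/2$ at $\alpha$, each prefactor has the form
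$$P=\sum_{i\ge1}\Big\{\big(\beta\langle a_i,\xi\rangle-\tfrac{b_i}2|\xi|^2\big)^2+2b_i\langle a_i,\xi\rangle-\beta\langle a_i,H(\xi)a_i\rangle\Big\}+\beta\langle a_0,\xi\rangle-\tfrac{b_0}2|\xi|^2+c. \tag{S.12}$$

**Step 1: a nontrivial relation forces an algebraic ratio.** Lift a small generic open set $U$ to the universal cover $\tilde{\mathcal M}$, and lift the $\alpha_k$ along minimizing geodesics. The cover is a product of a Euclidean space and irreducible symmetric spaces. Give it its standard semialgebraic structure: compact factors are orbits in linear representations, and noncompact factors are embedded by $x\mapsto\mathrm{Ad}(s_x)$, where $s_x$ is the geodesic symmetry.

On an irreducible factor, $\mathrm{Ad}(s_xs_\alpha)=\exp(2\,\mathrm{ad}\,\mathrm{Log}_\alpha x)$, and the metric is proportional to the Killing form. So $d^2(x,\alpha)$ is a constant times the sum of the squared logarithms of the eigenvalues of this matrix, with suitable branches.

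Let $\mathbb F$ be the field of algebraic functions on $U$. Then all $h_k$ and $P_k$ lie in $\mathbb F[\ell_1,\dots,\ell_M]$, where the $\ell_j$ are logarithms of elements of $\mathbb F$. The Kolchin–Ostrowski theorem (Kolchin, 1968) states that if such functions are algebraically dependent over $\mathbb F$, then a nontrivial constant linear combination of them lies in $\mathbb F$. We may therefore take the $\ell_j$ algebraically independent.

Suppose that some $P_k\ne0$. We use Liouville's argument (see Rosenlicht, 1972). Take a shortest linear relation among the $e^{h_k}$ over $\mathbb F(\ell)$, divide by one of its terms, and differentiate. Minimality gives $e^h\in\mathbb F(\ell)$ for some $h=h_k-h_l$ with $k\ne l$.

The derivatives of $h$ are polynomials in $\ell$. So any monic irreducible factor $\varpi$ of the numerator or denominator of $e^h$ divides each coordinate derivative $\partial\varpi$. But $\partial\varpi$ has a smaller leading monomial, so it is zero. Then $\varpi$ is a constant function, contrary to algebraic independence. Hence $e^h\in\mathbb F$.

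**Step 2: no ratio is algebraic.** Write $h=\{\beta'd^2(\cdot,\alpha')-\beta d^2(\cdot,\alpha)\}/2$. Cut loci in $\tilde{\mathcal M}$ have codimension at least two (Crittenden, 1962; Helgason, 1978, Chapter VII). So the algebraic equation for $e^h$ continues to a dense connected open set. Being continuous, $e^h$ is semialgebraic on all of $\tilde{\mathcal M}$.

Take a maximal flat containing a minimizing geodesic from $\alpha$ to $\alpha'=\mathrm{Exp}_\alpha\xi_0$. Near its midpoint, $h=(\beta'|\xi-\xi_0|^2-\beta|\xi|^2)/2$. The flat is spanned by directions $\eta$ that lie in a single factor and on which all roots are integers. Lines in such a direction are algebraic in $t$, $e^{it}$ or $e^t$, according as the factor is Euclidean, compact or noncompact.

On such a line $e^h=\exp(c_2t^2+c_1t+c_0)$, with real $c_j$. Algebraicity forces $c_2=0$, and also $c_1=0$ in the first two cases. So $\beta=\beta'$, and $\alpha$ and $\alpha'$ differ in some noncompact irreducible factor.

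Restrict to that factor, and fix such a direction $\eta$ in it. For $g$ in the connected isotropy group of $\alpha$, let $\mathsf b_g$ be the Busemann function of the ray $\mathrm{Exp}_\alpha(tg\eta)$. Along this ray,
$$h/t\to\beta|\eta|\{\mathsf b_g(\alpha')-\mathsf b_g(\alpha)\}.$$
The limit is rational, because $e^h$ is semialgebraic in $e^t$. It is also continuous in $g$. So $\mathsf b_g(\alpha')-\mathsf b_g(\alpha)$ is a constant $c_*$.

By convexity, $c_*\ge-\langle g\eta,\mathrm{Log}_\alpha\alpha'\rangle/|\eta|$ for all $g$. By irreducibility, the right side has mean zero and is not identically zero. Hence $c_*>0$. The endpoints of these rays form an orbit of the connected isometry group, on which the isotropy group of $\alpha'$ is also transitive. Exchanging $\alpha$ and $\alpha'$ therefore gives $-c_*>0$, a contradiction. So every $P_k$ vanishes.

**Step 3: one component.** By analyticity, (S.12) vanishes near $\xi=0$. On the $\kappa$-eigenspace of the Jacobi operator of a unit vector $u$, the matrix $H(ru)$ equals $r\sqrt\kappa\cot(r\sqrt\kappa)$. For $\kappa\ne0$ this function has real or imaginary poles.

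By (S.12), $\sum_{i\ge1}\langle a_i,H(ru)a_i\rangle$ is a polynomial in $r$. Examining the first pole on each axis shows that every $a_i$ with $i\ge1$ lies in the kernel of every Jacobi operator. Thus $Ha_i=a_i$, and (S.12) is a polynomial identity. It yields
$$b_i=0\ \ (i\ge1),\qquad\beta^2\sum_{i\ge1}a_ia_i^\top=\frac{b_0}2I,\qquad a_0=0,\qquad c=\beta\sum_{i\ge1}|a_i|^2.$$
If $b_0=0$, all coefficients of this component vanish.

Otherwise $b_0>0$ and the $a_i$ span the tangent space, so $\mathcal M$ is flat. It is then $\mathbb R^m$ modulo a nontrivial discrete group of translations. Each variation reduces to $b_0/(2\beta^2)$ times the singular part of the distribution $\Delta g_\beta(d(\cdot,\alpha))$.

The function $g_\beta(d(\cdot,\alpha))$ is a maximum of translated Gaussians. So this singular part is a nonzero positive measure on the cut locus. Such measures cannot cancel, and therefore $b_0=0$ for every component. ∎
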